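# SIMULTANEOUS PIVOTAL APPROXIMATION OF THE INTEGRATED FUNCTIONAL WEISSMAN ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- The integrated Weissman estimator of Gardes and Stupfler targets an extreme quantile of a heavy-tailed response given a functional covariate. Its limit law is known at one covariate value and one quantile level. We approximate the joint law of its studentized errors, over an arbitrary set of covariate values and all sufficiently small tail probabilities, by a law that can be simulated from the covariates alone.

  Suppose that the observations are independent, that the tail index estimator has a bounded and mildly regular weight function, and that $N$ arbitrarily overlapping neighborhoods of equal size are used, each contributing $k$ top order statistics. For the geometrically averaged estimator, which includes the classical Weissman estimator, the error over rectangles is at most of order $b\sqrt{k\log(eN)}+Ne^{-ck}$. Here $b$ measures the local departure from a common Pareto tail. The first term cannot be improved. The original arithmetic average costs one explicit additional term.

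  When the bias and averaging terms vanish, the bound gives asymptotically exact simultaneous confidence bands throughout the range $\log(eN)=o(k)$. Gaussian critical values can fail once $\log N$ is of larger order than $k^{1/3}$. If the neighboring tails are regular as well, a second bound, centered at the exact bias, requires no undersmoothing.

**Key-Words:**

- *heavy-tailed distribution; functional covariate; extreme quantile; simultaneous confidence band; anti-concentration.*

**AMS Subject Classification:**

- 62G32, 62G15, 62G30, 60E15.

## 1. INTRODUCTION

An analysis of extreme risk seldom stops at a single number. A hydrologist draws a map of return levels for several return periods, and an insurer searches a portfolio for the profiles with the largest potential claims. Conclusions of this kind rest on many estimates at once, so their reliability depends on the joint distribution of the estimation errors.

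For heavy-tailed data, extreme quantiles are usually obtained by the extrapolation method of Weissman [25], combined with an estimator of the tail index such as that of Hill [16]. With a covariate, these methods are applied locally. Pointwise limit theorems are given by Daouia *et al.* [8] for independent data, by Daouia *et al.* [9] and Bladt *et al.* [2] for dependent data, and by Gardes and Girard [11] for functional covariates. Sasaki and Wang [24] construct pointwise intervals from a fixed number of order statistics.

Gardes and Stupfler [13] average the Weissman estimator over a range of intermediate levels. Their Theorem 3.1 gives its limit law at one point of a semi-metric space and along one sequence of extreme levels. It assumes a polynomial sample fraction, a limited amount of extrapolation, and an oscillation of the conditional quantile function that is negligible against the standard error.

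Less is known about simultaneous inference. Goegebeur *et al.* [14] obtain uniform convergence rates for Euclidean covariates. With a real covariate, Yoshida [26] constructs bands for spline estimators and de Haan and Zhou [15] test for trends in the tail index. Li and Peng [19] give a band for a time-varying tail index, with critical values simulated from Pareto samples; we use the same calibration device. Chen and Zhou [6] treat the maximum of $N$ Hill estimators based on $k$ order statistics each. They require $\log^5N=o(k)$ under weak dependence and $\log^7N=o(k)$ under general dependence. Their dependence structure is unknown, whereas ours comes from observed overlaps between neighborhoods.

The purpose of this paper is to strengthen the limit theorem of [13] into a finite-sample approximation of the whole error field, indexed by the covariate and the level. For independent observations, a common sample fraction and weights satisfying condition $(H_\psi)$ below, we obtain the following.

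- Theorem 3.1 bounds the distance between the error field and a distribution-free field, with no assumption on the geometry of the covariates. For bounded weights, geometric averaging and neighborhoods of equal size, the bound consists of a bias term of optimal order and a remainder $Ne^{-ck}$.
- In that case the bound is informative throughout the range $\log(eN)=o(k)$, provided the bias term is small. Beyond this range the estimator need not be uniformly consistent.
- Theorem 3.2 removes the undersmoothing condition, after centering at the exact bias, when the tails at the neighboring covariates are also regular.

A Gaussian approximation cannot cover this range, so we prove an anti-concentration inequality directly for the non-Gaussian field. Its Gaussian prototype is due to Nazarov [22]. For sums of bounded terms, inequalities of this type are found in O'Donnell *et al.* [23], who build on Kane [17], and in Chernozhukov *et al.* [7]. Replacing one summand by an independent copy is used for a similar purpose in [27]. The bounds of [7, 23] for such sums contain a term reflecting the size of one summand. Our inequality concerns linear combinations of order statistics and has no such term.

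Section 2 defines the estimators and Section 3 states the main results. Section 4 derives confidence bands and treats an infinite-dimensional example. The proofs are in Section 5, and two auxiliary lemmas are in the Appendix.

## 2. FUNCTIONAL EXTREME QUANTILES: ESTIMATORS AND ERROR FIELD

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal E\times(0,\infty)$, where $\mathcal E$ is a Polish space equipped with a semi-metric $d$. Write $S(\cdot|x)$ for the conditional survival function and $Q(\alpha|x)=\inf\{y:S(y|x)\le\alpha\}$. We assume throughout that each $Q(\cdot|x)$ is continuous, strictly decreasing and regularly varying at $0$ with index $-\gamma(x)<0$. Unless stated otherwise, probabilities are conditional on $X_1,\dots,X_n$.

### 2.1. The estimators

Let $\mathcal X\subset\mathcal E$ be any set of target points. To each $x\in\mathcal X$ attach a nonempty set $A_x\subset\{1,\dots,n\}$, which may depend on the covariates but not on the responses. The choice in [13] is $A_x=\{i:d(x,X_i)\le h\}$. Let $\mathcal A$ be the collection of *distinct* sets $A_x$. Fix a sample fraction $u\in(0,1/3]$ and put
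$$N=|\mathcal A|,\quad \ell=\log(eN),\quad k_A=u|A|,\quad k_x=k_{A_x},\quad k=\min_{A\in\mathcal A}k_A,\quad \bar k=\max_{A\in\mathcal A}k_A .$$

The local empirical quantile $\widehat Q(\alpha|x)$ is the $(\lfloor\alpha|A_x|\rfloor+1)$th largest of the $Y_i$, $i\in A_x$. The tail index estimator is
$$\widehat\gamma(x)=\int_0^1\psi(s)\log\frac{\widehat Q(us|x)}{\widehat Q(u|x)}\,ds. \tag{2.1}$$
Let $\tau\in(0,1]$ and let $\nu$ be any probability measure on $[\tau,1]$. The integrated Weissman estimator of [13] and its geometric version are
$$\check Q(\beta|x)=\int\widehat Q(us|x)\Big(\frac{us}\beta\Big)^{\widehat\gamma(x)}\nu(ds),\qquad
\widetilde Q(\beta|x)=\exp\int\log\Big[\widehat Q(us|x)\Big(\frac{us}\beta\Big)^{\widehat\gamma(x)}\Big]\nu(ds). \tag{2.2}$$
Both reduce to the classical Weissman estimator when $\nu$ is the Dirac mass at $1$. Our assumption on the weight function is as follows.

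**$(H_\psi)$** We have $\int_0^1\psi(s)\log(1/s)\,ds=1$, and $|\psi|\le g$ for a nonincreasing function $g$ with $\int_0^1g(s)s^{-1/2}\log(e/s)\,ds<\infty$. Moreover, $\psi$ is positive and Lipschitz on some interval $[s_1,s_2]$ with $0<s_1<s_2<\tau$.

This condition covers both examples of [13]: the Hill weight $\psi=g=1$, and the Zipf weight $\psi(s)=\log(1/s)-1$ with $g(s)=\log(e/s)$. It drops the monotonicity assumption of [13] and adds the regularity on $[s_1,s_2]$. We write $G(s)=\int_0^{s\wedge1}g(v)\,dv$.

### 2.2. The error field and its pivot

Fix $\beta_0\in(0,\tau u/e]$. Set $L(\beta)=\int\log(us/\beta)\,\nu(ds)$ and $L_0=L(\beta_0)\ge1$. For $x\in\mathcal X$ and $0<\beta\le\beta_0$, define
$$\widetilde R(x,\beta)=\frac{\log[\widetilde Q(\beta|x)/Q(\beta|x)]}{\widehat\gamma(x)L(\beta)},\qquad \widetilde R(x,0)=1-\frac{\gamma(x)}{\widehat\gamma(x)} .$$
The second expression is the limit of the first as $\beta\to0$, and we put $1/L(0)=0$. If $\widehat\gamma(x)\le0$, we set $\widetilde R(x,\cdot)=+\infty$. The field $\check R$ is defined in the same way from $\check Q$.

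The *pivot* $R^*$ is the field $\widetilde R$ in the model where the responses are independent standard Pareto variables, with the same sets $A_x$. Its law involves no unknown quantity. We compare fields through
$$\mathcal K(Z,Z')=\sup_{\mathcal B}|\mathbb P(Z\in\mathcal B)-\mathbb P(Z'\in\mathcal B)|.$$
The supremum is over all rectangles $\mathcal B=\{f:f_1\le f\le f_2\}$, where $f_1,f_2$ are arbitrary extended real functions on $\mathcal X\times[0,\beta_0]$. These events are measurable, because $\mathcal A$ is finite and our fields are continuous in the responses wherever they are finite.

## 3. MAIN RESULTS

Two quantities describe the departure from the Pareto model. The first, $\Delta_x\in[0,\infty]$, is the Lipschitz constant on $[-1,\infty)$ of
$$y\mapsto\gamma(x)^{-1}\log Q(ue^{-y}|x)-y .$$
Under the usual representation
$$Q(1/t|x)=c(x)\exp\int_1^t\frac{\gamma(x)+\Delta(v|x)}v\,dv, \tag{3.1}$$
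we have $\Delta_x\le\gamma(x)^{-1}\sup_{v\ge1/(eu)}|\Delta(v|x)|$. The second is a weighted tail oscillation. For a cutoff $\alpha_0\in[0,u)$, let
$$\omega_x=\frac1{\gamma(x)}\max_{i\in A_x}\ \sup_{\alpha_0<\alpha\le eu}\frac{|\log[Q(\alpha|X_i)/Q(\alpha|x)]|}{1+\log_+(u/\alpha)} .$$
Put $n_*=|\bigcup_xA_x|$.

Our bounds contain a free parameter $\lambda$. We require
$$k\ge1,\qquad \log(eN\bar k)\le\lambda\le c_*/G(1/k), \tag{3.2}$$
where $c_*$ is a small constant. The upper limit is of order $k$ for bounded weights and $k/\log k$ for the Zipf weight. Let $\epsilon_x=\sqrt{\lambda/k_x}+\lambda G(1/k_x)$.

Below, $R$ denotes either $\widetilde R$ or $\check R$. We set $\Xi=0$ if $R=\widetilde R$, and otherwise
$$\Xi=\frac{\sqrt\ell}{L_0}\,\sup_{x\in\mathcal X}\gamma(x)\sqrt{k_x}\,(\epsilon_x+\omega_x+\Delta_x)^2 .$$
Finally, the bias $D(x,\beta)$ is the value of $\widetilde R(x,\beta)$ obtained on replacing $\widehat Q(\cdot|x)$ by $Q(\cdot|x)$ in (2.1) and (2.2). It is set to $0$ if this value is infinite.

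**Theorem 3.1.** *Assume $(H_\psi)$. There are constants $c_*,C>0$, depending only on $\psi$, $g$ and $\tau$, such that under (3.2),*
$$\mathcal K(R,R^*)\le C\Big\{\sqrt\ell\,\sup_{x\in\mathcal X}\sqrt{k_x}\,(\omega_x+\Delta_x)+\Xi+n_*\alpha_0+Ne^{-\lambda}\Big\}, \tag{3.3}$$
$$\mathcal K(R-D,R^*)\le C\Big\{\sqrt\ell\,\sup_{x\in\mathcal X}\big(\sqrt{k_x}\,\omega_x+\lambda\Delta_x\big)+\Xi+n_*\alpha_0+Ne^{-\lambda}\Big\}. \tag{3.4}$$

Suppose for instance that $\psi$ is bounded and that all the $k_x$ equal $k\ge1$. Take $g$ constant, $\alpha_0=0$ and $\lambda$ as large as possible. With $b=\sup_x(\omega_x+\Delta_x)$, we get
$$\mathcal K(\widetilde R,R^*)\le C\big\{b\sqrt{k\log(eN)}+Ne^{-ck}\big\}. \tag{3.5}$$
This holds for every $N$: after halving $c$, the last term is bounded away from zero whenever no $\lambda$ satisfies (3.2). In the same setting, if $\gamma$ is bounded and $b\le1$, the term $\Xi$ is at most a constant times $b\sqrt{k\ell}+(\lambda/L_0)\sqrt{\ell/k}$.

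For a single point, the right-hand side of (3.4) tends to zero in probability under $(H_\psi)$ and the assumptions of [13, Theorem 3.1]. It suffices to take $\lambda=\log(ek)$ and to let $\alpha_0$ be the lower cutoff in their condition (3.3). Their theorem also allows an arbitrary tail index estimator. For completeness, we record that this feature survives under our weaker oscillation measure; the argument is essentially theirs.

**Proposition 3.1.** *Let $\mathcal X=\{x\}$ and assume (3.1), with $|\Delta(\cdot|x)|$ regularly varying of negative index. Here probabilities are unconditional. Suppose that $u\to0$, $\beta_n=o(u)$, and that $k_x\to\infty$, $\omega_x\to0$ and $n_*\alpha_0\to0$ in probability. Use in (2.2) any estimator such that $v_n(\widehat\gamma(x)-\gamma(x))\xrightarrow{d}\Gamma$, where*
$$v_n\big(k_x^{-1/2}+\omega_x+|\Delta(1/u|x)|\big)=o_{\mathbb P}(\log(u/\beta_n)).$$
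*Then*
$$\frac{v_n}{\log(u/\beta_n)}\log\frac{\check Q(\beta_n|x)}{Q(\beta_n|x)}\xrightarrow{d}\Gamma .$$

This contains [13, Theorem 3.1], where $v_n$ is of order $\sqrt{k_x}$ and $\log(u/\beta_n)=o(v_n)$.

Theorem 3.1 still asks the oscillation to be smaller than the standard error. To remove this requirement, we center at the average distribution of the neighbors, as Einmahl and He [10] do for heterogeneous samples. Let $\overline Q(\cdot|x)$ be the quantile function associated with
$$\overline S(\cdot|x)=|A_x|^{-1}\sum_{i\in A_x}S(\cdot|X_i),$$
and define $\overline D$ like $D$, now substituting $\overline Q$ for $\widehat Q$. Let $\delta_x'$ be the largest Lipschitz constant on $[-1,\infty)$ of the functions
$$y\mapsto\gamma(x)^{-1}\log Q(ue^{-y}|x')-y,\qquad x'\in\{x\}\cup\{X_i:i\in A_x\}.$$
Put also
$$\delta_x''=\frac1{\gamma(x)}\max_{i\in A_x}\Big|\log\frac{Q(u|X_i)}{Q(u|x)}\Big|,\qquad\delta=\sup_{x\in\mathcal X}(\delta_x'+\delta_x'').$$

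**Theorem 3.2.** *Assume $(H_\psi)$ and take $\alpha_0=0$. There are constants $c_*,c,C>0$, depending only on $\psi$, $g$ and $\tau$, such that under (3.2),*
$$\mathcal K(R-\overline D,R^*)\le C\big\{\sqrt{\ell\lambda\delta}+\Xi+Ne^{-\lambda}\big\}. \tag{3.6}$$
*The same bound holds for $\mathcal K(R,R^*)$ after adding $C\sqrt\ell\,\sup_{x,\beta}\sqrt{k_x}\,|\overline D(x,\beta)|$. Moreover, if $\delta\le c$, then*
$$|\overline D(x,\beta)|\le C\big(\delta_x'+\delta_x''/L(\beta)\big). \tag{3.7}$$

With the smallest admissible $\lambda$, the first term in (3.6) vanishes as soon as $\delta\log^2(eN\bar k)\to0$. No power of $k$ appears in this condition. In addition, (3.7) shows that the oscillation $\delta_x''$ of the intermediate quantile enters the bias only after division by the extrapolation distance.

We finally examine the sharpness of (3.5). Parts (ii) and (iii) below are instances of Cramér's classical large deviation phenomenon. We make no optimality claim for $\Xi$ or for the first term of (3.6).

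**Proposition 3.2.** *Take $\psi=1$ and $\alpha_0=0$. Suppose that the $N$ neighborhoods are disjoint, that all the $k_x$ equal an integer $k\ge8$, and that no $X_i$ lies in $\mathcal X$.*

*(i) If $\ell\le k$ and $0<b\le1$, there are conditional distributions with $\Delta_x=0$ and $\omega_x=b$ on $\mathcal X$ for which $\mathcal K(R,R^*)\ge c\min(1,b\sqrt{k\ell})$, where $c>0$ is universal.*

*Suppose next that all conditional distributions are standard Pareto and that $k\to\infty$.*

*(ii) Fix $\theta\in(0,1)$ and define the Gaussian critical value $z$ by $\mathbb P(|\mathcal N(0,1)|\le z)^N=1-\theta$. If $\ell=o(k)$ and $\ell^3/k\to\infty$, then $\mathbb P(\sup_x\sqrt k\,|R(x,0)|\le z)\to0$.*

*(iii) If $\liminf\ell/k>0$, then $\sup_x|\widehat\gamma(x)-\gamma(x)|$ does not tend to $0$ in probability.*

## 4. SIMULTANEOUS CONFIDENCE BANDS

### 4.1. Construction

For $\theta\in(0,1)$, let $c_\theta$ be the $(1-\theta)$-quantile of $\xi^*=\sup_{x,\beta}\sqrt{k_x}\,|R^*(x,\beta)|$. By (5.1) below, the supremum over $\beta$ is attained at $0$ or $\beta_0$. Hence $\xi^*$ is a maximum of $2N$ terms and can be simulated.

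**Corollary 4.1.** *Assume $(H_\psi)$, (3.2) and $\lambda\ge\log(eN/\theta)$. The probability that $\widehat\gamma(x)>0$ and*
$$\Big|\log\frac{\widetilde Q(\beta|x)}{Q(\beta|x)}\Big|\le\frac{c_\theta\,\widehat\gamma(x)L(\beta)}{\sqrt{k_x}}\qquad\text{for all }x\in\mathcal X,\ 0<\beta\le\beta_0, \tag{4.1}$$
*differs from $1-\theta$ by at most $\mathcal K(\widetilde R,R^*)+CNe^{-\lambda}$. The same holds for $\check Q$, with $\check R$ in place of $\widetilde R$. If $g$ is bounded, then $c_\theta\le C\sqrt{\log(eN/\theta)}$.*

### 4.2. An infinite-dimensional example

In a function space, balls may cut out exponentially many subsets of the sample. To avoid this, let $A_x$ index the $m$ nearest neighbors of the sample covariate closest to $x$, with ties broken by index. Then $N\le n$, whatever the set $\mathcal X$.

Assume that $d$ satisfies the triangle inequality and that, for some $K\ge1$, some $\kappa\in(0,1)$ and all $x\in\mathcal X$:

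- $\mathbb P(d(X,x)\le h)\ge\exp(-Kh^{-\kappa})$ for $0<h\le1/K$;
- $1/K\le\gamma(x)\le K$, and (3.1) holds with $|\Delta(v|x)|\le Kv^{-1/K}$ for $v\ge K$;
- $|\log[Q(\alpha|x')/Q(\alpha|x)]|\le K\,d(x,x')\log(e/\alpha)$ whenever $\alpha\le1/K$ and $d(x,x')\le1/K$.

**Corollary 4.2.** *Assume these conditions and $(H_\psi)$ with $g(s)=K\log(e/s)$. Choose $1<a<2/\kappa-1$ and set*
$$u=(\log n)^{-K/\kappa},\qquad m=\lceil(\log n)^a/u\rceil,\qquad\beta_0=1/n .$$
*Then the conditional coverage of the band (4.1), built on $\widetilde Q$ or on $\check Q$, tends to $1-\theta$ in probability.*

For example, let $X$ be an integrated Brownian motion on $[0,1]$, with the uniform distance, and let $\mathcal X$ be a ball of its Cameron–Martin space. The small ball condition then holds with $\kappa=2/3$, by Khoshnevisan and Shi [18] and the inequality $\mathbb P(\|X-x\|\le h)\ge e^{-\|x\|_{CM}^2/2}\,\mathbb P(\|X\|\le h)$, see Li and Shao [20]. We may therefore take $k\sim(\log n)^a$ with $1<a<2$. By Proposition 3.2(ii), Gaussian calibration of polynomially many neighborhoods can fail for all these values of $k$.

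## 5. PROOFS OF THE MAIN RESULTS

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\psi$, $g$ and $\tau$. The Chernoff, Bernstein and Hoeffding bounds we use can be found in [3].

Given the covariates, the $V_i=S(Y_i|X_i)$ are independent standard uniform variables, and $Y_i=Q(V_i|X_i)$ almost surely. Put $E_i=\log(u/V_i)$, so that $\mathbb P(E_i>y)=ue^{-y}$ for $y\ge-1$. For $A\in\mathcal A$, let $E_{A,j}$ be the $j$th largest of the $E_i$, $i\in A$, and define
$$M_A(y)=\sum_{i\in A}\mathbb I\{E_i>y\},\qquad \widehat E_A(s)=E_{A,\lfloor k_As\rfloor+1},\qquad\zeta_A(s)=\widehat E_A(s)-\log(1/s),$$
$$T_A=\int_0^1\psi(s)\big[\widehat E_A(s)-\widehat E_A(1)\big]ds,\qquad U_A=\int\zeta_A\,d\nu .$$
We realize the pivot with the responses $1/V_i$. For $A=A_x$ and $T_A>0$, this gives
$$R^*(x,\beta)=1-\frac{1-U_A/L(\beta)}{T_A}. \tag{5.1}$$

Write $\|f\|=\int_0^1g|f|+\sup_{[\tau,1]}|f|$. By Lemma A.1, there is an event $\Omega_1$ with $\mathbb P(\Omega_1^c)\le Ne^{-\lambda}$ on which
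$$\|\zeta_A\|+|T_A-1|+|U_A|\le C\epsilon_x\qquad\text{for all }x\in\mathcal X,\ A=A_x. \tag{5.2}$$
Condition $(H_\psi)$ implies $G(1)s\le G(s)\le C\sqrt s$ on $(0,1]$. Hence $\sqrt{k_x}\,\epsilon_x\le C\lambda$ and $\lambda\le c_*k/G(1)$. We take $c_*$ so small that $k\ge4$ and the right-hand side of (5.2) is at most $1/4$.

### 5.1. Proof of Theorem 3.1

The main step is the following anti-concentration inequality.

**Proposition 5.1.** *Assume $(H_\psi)$ and $k\ge1$. For $A\in\mathcal A$, let $t_A$ be a real Borel function of $U_A$. Let $F$ be either $\max_A\sqrt{k_A}(T_A-t_A)$ or $\max_A\sqrt{k_A}(t_A-T_A)$. Then, for all $\eta>0$,*
$$\mathbb P(|F|<\eta)\le C\big(\eta\sqrt\ell+Ne^{-ck}\big).$$

**Proof:** We first treat $F=\max_AW_A$, where $W_A=\sqrt{k_A}(T_A-t_A)$.

*Step 1: conditioning.* Choose $J=(y_1,y_2]$ with $s_1<e^{-y_2}<e^{-y_1}<s_2$, and split it into five consecutive intervals $J_1,\dots,J_5$ of equal length. Let $I=\{i:E_i\in J\}$, and let $\mathcal G$ be generated by $I$ and $(E_i)_{i\notin I}$. Given $\mathcal G$, the $E_i$, $i\in I$, are independent with a common law $\pi$ whose density is proportional to $e^{-y}$ on $J$. Consider the events
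$$\Omega'=\{s_1k_A+1\le M_A(y_2)\le M_A(y_1)\le s_2k_A-1\ \text{ for all }A\}\in\mathcal G,$$
$$\Omega''=\{\#\{i\in A:E_i\in J_3\}\ge c_1k_A\ \text{ for all }A\},$$
where $c_1=\frac12\int_{J_3}e^{-y}dy$. By Chernoff's bounds, both hold outside an event of probability at most $CNe^{-ck}$.

From now on we condition on $\mathcal G$ and work on $\Omega'$. Since $s_2<\tau$, the variables $\widehat E_A(s)$, $s\ge\tau$, are fixed. So are $U_A$ and $t_A$.

The inequalities $\widehat E_A(1)\le y<\widehat E_A(s)$ are equivalent to $k_As<M_A(y)\le k_A$. Fubini's theorem therefore gives
$$T_A=\int_{\mathbb R}\Pi\big(M_A(y)/k_A\big)\,dy,\qquad\Pi(t)=\mathbb I\{t\le1\}\int_0^{t\wedge1}\psi(s)\,ds .$$
Only the integral over $J$ is still random. For $M_A(y_2)-1\le j\le M_A(y_1)$, the number
$$w_A(j)=k_A\big[\Pi((j+1)/k_A)-\Pi(j/k_A)\big]$$
is an average of $\psi$ over a subinterval of $[s_1,s_2]$. Hence $c\le w_A(j)\le C$, and consecutive values differ by at most $C/k_A$. In particular, for $i\in I$, increasing $E_i$ by $t>0$ within $J$ changes $W_A$ by an amount in
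$$\mathbb I\{i\in A\}\,k_A^{-1/2}\,[ct,\,Ct]. \tag{5.3}$$

*Step 2: the drift under resampling.* For a function $W$ of $(E_i)_{i\in I}$, let $W^i$ be its value after $E_i$ is replaced by an independent draw from $\pi$. Put $\mathcal LW=\sum_{i\in I}\mathbb E'(W^i-W)$, where $\mathbb E'$ integrates over the new draw only.

Let $r=|A\cap I|\le k_A$, $p(y)=\pi((y,y_2])$ and $B(y)=M_A(y)-M_A(y_2)$. Counting upward and downward crossings of each level $y$, we obtain
$$\begin{aligned}\sqrt{k_A}\,\mathcal LW_A&=\int_J\big\{(r-B)\,p\,w_A(M_A)-B(1-p)\,w_A(M_A-1)\big\}dy\\&=\int_J\big\{(rp-B)\,w_A(M_A)+B(1-p)[w_A(M_A)-w_A(M_A-1)]\big\}dy .\end{aligned}$$
Thus $|\mathcal LW_A|\le Ck_A^{-1/2}(1+\sup_J|B-rp|)$. The Dvoretzky–Kiefer–Wolfowitz inequality [21] states that $\sup_J|B-rp|$ exceeds $t\sqrt r$ with probability at most $2e^{-2t^2}$. A union bound and an integration yield
$$\mathbb E\max_A|\mathcal LW_A|\le C\sqrt\ell. \tag{5.4}$$

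*Step 3: an upper bound.* Let $\phi(z)=\min\{(z+\eta)_+,2\eta\}$. Each pair $(F,F^i)$ is exchangeable, so the usual identity for such pairs (see Chatterjee [5]) gives
$$\mathcal D:=\sum_{i\in I}\mathbb E\big[(\phi(F^i)-\phi(F))(F^i-F)\big]=-2\,\mathbb E[\phi(F)\,\mathcal LF].$$
Let $A^*$ be the first set, in a fixed ordering, at which the maximum $F$ is attained. Keeping this set fixed under resampling, we have $F^i-F\ge W^i_{A^*}-W_{A^*}$. Hence $-\mathcal LF\le\max_A|\mathcal LW_A|$. Since $0\le\phi\le2\eta$, (5.4) implies $\mathcal D\le C\eta\sqrt\ell$.

*Step 4: a lower bound.* Fix $i\in I$ and all the other coordinates, and regard $F$ and $A^*$ as functions of $z=E_i\in J$. Put $\iota(z)=\mathbb I\{i\in A^*(z)\}\,k_{A^*(z)}^{-1/2}$. By (5.3), $F$ is nondecreasing and Lipschitz, and
$$F(z')-F(z)\ge c\,\iota(z)(z'-z)\qquad(z<z').$$
In particular, $F'\ge c\,\iota$ almost everywhere. For $y\in J_1$ and $y'\in J_5$, it follows that
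$$\begin{aligned}[\phi(F(y'))-\phi(F(y))]\,[F(y')-F(y)]&\ge\int_{J_3}\mathbb I\{|F(z)|<\eta\}\,F'(z)\,[F(y')-F(z)]\,dz\\&\ge c\int_{J_3}\mathbb I\{|F(z)|<\eta\}\,\iota^2(z)\,\pi(dz).\end{aligned}$$
The left-hand side is nonnegative for all $y,y'\in J$, and $\pi(J_1)\pi(J_5)$ is a positive constant. Integrating over $y$, $y'$ and the other coordinates, and summing over $i$, we find
$$\mathcal D\ge c\,\mathbb E\Big[\mathbb I\{|F|<\eta\}\,\frac{\#\{i\in A^*:E_i\in J_3\}}{k_{A^*}}\Big]\ge c\,c_1\,\mathbb P(|F|<\eta,\ \Omega'').$$
Combining this with Step 3 and removing the conditioning proves the claim.

For the other choice of $F$, replace $W_A$ by $-W_A$. Steps 2 and 3 are unchanged, and Step 4 applies after reversing the orientation of $J$. □

We next turn a pathwise approximation into an approximation in law.

**Proposition 5.2.** *Assume $(H_\psi)$ and (3.2). Suppose that, on an event $\Omega$, a field $Z$ satisfies $|Z(x,\beta)-R^*(x,\beta)|\le\eta/\sqrt{k_x}$ for all $x$ and $\beta$. Then*
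$$\mathcal K(Z,R^*)\le\mathbb P(\Omega^c)+C\big(\eta\sqrt\ell+Ne^{-\lambda}\big).$$

**Proof:** We may assume $\eta>0$. Given a rectangle $\mathcal B$, define $\mathcal B^+$ and $\mathcal B^-$ by moving its endpoints outwards and inwards by $\eta/\sqrt{k_x}$. It is enough to show that
$$\mathbb P(R^*\in\mathcal B^+\setminus\mathcal B^-)\le C\big(\eta\sqrt\ell+Ne^{-\lambda}\big). \tag{5.5}$$
For $|v|\le1/2$, each map $t\mapsto1-(1-v/L(\beta))/t$ has derivative at least $1/8$ on $[1/2,2]$. Consider the values $t\in[1/2,2]$ at which these maps satisfy all the constraints of $\mathcal B^+$ with $A_x=A$. They form a closed interval $[p_A(v),q_A(v)]$, possibly empty. These intervals are the sections of a compact set, so their endpoints are Borel functions of $v$. Set the endpoints to $1$ where they are undefined, and evaluate them at $v=U_A$.

On $\Omega_1\cap\{R^*\in\mathcal B^+\}$, we have $p_A\le T_A\le q_A$ for all $A$, by (5.1). If every $T_A$ is at distance at least $16\eta/\sqrt{k_A}$ from both endpoints, the derivative bound shows that $R^*\in\mathcal B^-$. Otherwise, one of
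$$\max_A\sqrt{k_A}(T_A-q_A),\qquad\max_A\sqrt{k_A}(p_A-T_A)$$
lies in $(-16\eta,0]$. Proposition 5.1 now gives (5.5), since $e^{-ck}\le e^{-\lambda}$ when $c_*$ is small. □

**Proof of Theorem 3.1:** We begin with an expansion that will also serve for Theorem 3.2. Fix $x$, and omit $x$ and $A_x$ from the notation where possible. For a reference quantile function $Q^\circ$, define $e$, $b_1$ and $b_2=b_2(\beta)$ by
$$\frac1\gamma\log\frac{\widehat Q(us)}{Q^\circ(us)}=\zeta(s)+e(s),\qquad1+b_1=\frac1\gamma\int_0^1\psi(s)\log\frac{Q^\circ(us)}{Q^\circ(u)}\,ds,$$
$$1+b_2=\frac1{\gamma L(\beta)}\int\log\frac{Q(\beta|x)}{Q^\circ(us)}\,\nu(ds),\qquad b_2(0)=0 .$$
Put $e_T=\int_0^1\psi(s)[e(s)-e(1)]\,ds$ and $e_U=\int e\,d\nu$. Both are at most $C\|e\|$ in absolute value. We have $\widehat\gamma/\gamma=T+b_1+e_T$ and, when this is positive,
$$\widetilde R=1-\frac{1+b_2-(U+e_U)/L}{T+b_1+e_T}.$$
The bias associated with $Q^\circ$ is $D^\circ=1-(1+b_2)/(1+b_1)$.

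Work on $\Omega_1$, and suppose that $\|e\|$, $|b_1|$ and $|b_2|$ are below a small constant. The function $f(b_1,b_2,v,t)=1-(1+b_2-v)/(1+b_1+t)$ vanishes at the origin and has bounded first and second derivatives on the relevant range. Moreover, $D^\circ=f(b_1,b_2,0,0)$ and $R^*=f(0,0,U/L,T-1)$. Removing $e_T$ and $e_U$, and then bounding a mixed second difference of $f$, gives
$$|\widetilde R-D^\circ-R^*|\le C\big\{\|e\|+(|b_1|+|b_2|)\,\epsilon_x\big\},\qquad|D^\circ|\le C(|b_1|+|b_2|). \tag{5.6}$$

Now take $Q^\circ=Q(\cdot|x)$. We may assume that $\sup_x(\omega_x+\Delta_x)$ is below a small constant, since otherwise (3.3) and (3.4) are trivial. By the definition of $\Delta_x$, we have $|b_1|+|b_2|\le C\Delta_x$.

To bound $e$, we compare order statistics in the manner of [12, 13]. Let $\varphi_i(y)=\gamma(x)^{-1}\log Q(ue^{-y}|X_i)$. This function is increasing, and $\gamma^{-1}\log Y_i=\varphi_i(E_i)$. If $z=E_{A,j}$, then $j$ indices of $A$ satisfy $\varphi_i(E_i)\ge\varphi_i(z)$, and $|A|-j+1$ indices satisfy $\varphi_i(E_i)\le\varphi_i(z)$. Consequently,
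$$\min_{i\in A}\varphi_i(\widehat E(s))\le\gamma^{-1}\log\widehat Q(us)\le\max_{i\in A}\varphi_i(\widehat E(s)). \tag{5.7}$$
If $\widehat E(1)\ge-1$ and $V_i>\alpha_0$ for all $i\in A$, it follows that
$$|e(s)|\le\omega_x\big(\log(e/s)+|\zeta(s)|\big)+\Delta_x|\zeta(s)|,\qquad0<s\le1. \tag{5.8}$$
Both requirements hold for every $x$ on $\Omega=\Omega_1\cap\{V_i>\alpha_0\text{ for all }i\in\bigcup_xA_x\}$, and $\mathbb P(\Omega^c)\le Ne^{-\lambda}+n_*\alpha_0$. On this event, $\|e\|\le C(\omega_x+\Delta_x\epsilon_x)$, so (5.6) yields
$$|\widetilde R-D-R^*|\le C(\omega_x+\Delta_x\epsilon_x),\qquad|\widetilde R-R^*|\le C(\omega_x+\Delta_x).$$
As $\sqrt{k_x}\,\epsilon_x\le C\lambda$, Proposition 5.2 proves both bounds for $\widetilde R$.

For $\check R$, put $H(s)=\log\widehat Q(us)+\widehat\gamma\log s$. Then
$$\log(\check Q/\widetilde Q)=\log\int e^H\,d\nu-\int H\,d\nu .$$
By Jensen's inequality and Hoeffding's lemma, this lies between $0$ and one eighth of the squared oscillation of $H$ on $[\tau,1]$. On $\Omega$, the preceding estimates bound this oscillation by $C\gamma(\epsilon_x+\omega_x+\Delta_x)$, and they give $\widehat\gamma\ge\gamma/2$. Therefore
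$$0\le\check R-\widetilde R\le C\gamma(x)(\epsilon_x+\omega_x+\Delta_x)^2/L_0. \tag{5.9}$$
In Proposition 5.2, this adds $C\,\Xi$ to the bound. □

### 5.2. Proof of Theorem 3.2

We may assume that $\delta$ is below a small constant, at most $1/20$. Fix $x$ and let $A=A_x$. Rescaling the responses changes none of the fields, so we may suppose that $Q(u|x)=1$.

*Step 1: regularity of the average distribution.* Let $\chi_i$ be the inverse of $\varphi_i$. Since $\varphi_i(-1)\le-1+\delta$, we have $\chi_i\ge-1$ on $[-3/4,\infty)$. On this half-line, $\chi_i(t)-t$ is $2\delta_x'$-Lipschitz, and $|\chi_i(0)|\le2\delta_x''$. Moreover, $\overline S(e^{\gamma t}|x)=ue^{-\overline\chi(t)}$, where
$$\overline\chi(t)-t=-\log\Big(\frac1{|A|}\sum_{i\in A}e^{-(\chi_i(t)-t)}\Big).$$
The logarithm of an average of exponentials is $1$-Lipschitz for the maximum norm. So $\overline\chi(t)-t$ is also $2\delta_x'$-Lipschitz, and $|\overline\chi(0)|\le2\delta_x''$. In particular, $\overline\chi(-3/4)<-1/2$. On $[-1/2,\infty)$, the inverse of $\overline\chi$ is $\overline\varphi(y)=\gamma^{-1}\log\overline Q(ue^{-y}|x)$, and
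$$y\mapsto\overline\varphi(y)-y\ \text{ is }4\delta_x'\text{-Lipschitz},\qquad|\overline\varphi(0)|\le4\delta_x''. \tag{5.10}$$
With $Q^\circ=\overline Q(\cdot|x)$, this gives $|b_1|\le C\delta_x'$ and $|b_2|\le C(\delta_x'+\delta_x''/L(\beta))$, which proves (3.7). For the remaining claims we may assume that $\delta\lambda$ is below a small constant, since otherwise they are trivial.

*Step 2: coupling the order statistics.* Put $\overline E_i=\log[u/\overline S(Y_i|x)]$ for $i\in A$. These variables depend on $x$ only through $A$. Let $\overline E(s)$ be the $(\lfloor k_As\rfloor+1)$th largest of them.

For $y\ge-1/2$, we have $\overline E_i>y$ if and only if $E_i>\sigma_i(y)$, where $\sigma_i=\chi_i\circ\overline\varphi$. By Step 1,
$$\sigma_i(y)\ge-1,\qquad|\sigma_i(y)-y|\le C_0\delta(1+y_+),\qquad\sum_{i\in A}ue^{-\sigma_i(y)}=k_Ae^{-y}, \tag{5.11}$$
with $C_0$ universal. Thus Lemma A.2 applies. Let $\Omega$ be the part of $\Omega_1$ on which its conclusion holds for all $A\in\mathcal A$. Then $\mathbb P(\Omega^c)\le CNe^{-\lambda}$.

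Work on $\Omega$. We have $\widehat E(s)\ge-1/4$, and applying $\overline\chi$ to (5.7) gives
$$|\overline E(s)-\widehat E(s)|\le C\delta\big(1+\widehat E(s)_+\big). \tag{5.12}$$
In particular, $\overline E(s)\ge-1/2$ and $\gamma^{-1}\log\widehat Q(us|x)=\overline\varphi(\overline E(s))$.

Let $j=\lfloor k_As\rfloor+1$, and let $C_2$ and $\delta_j$ be as in Lemma A.2. If $j\ge C_2\lambda$, that lemma and (5.12) imply
$$|\overline E(s)-\widehat E(s)|\le C\min\Big\{\delta_j,\ \sqrt{\delta_j\lambda/j}+\lambda/j\Big\}\le2C\sqrt{\delta_j\lambda/j},$$
where $\delta_j\le\delta\log(e/s)$ and $j>k_As$. If $j<C_2\lambda$, we use (5.12) and $1\le\sqrt{C_2\lambda/(k_As)}$. In both cases,
$$|\overline E(s)-\widehat E(s)|\le C\sqrt{\frac{\delta\lambda}{k_As}}\,\log(e/s)+C\delta|\zeta(s)|. \tag{5.13}$$

*Step 3: conclusion.* For the present reference function,
$$e(s)=\overline\varphi(\overline E(s))-\overline\varphi(\log(1/s))-\zeta(s).$$
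By (5.10), $|e(s)|\le2|\overline E(s)-\widehat E(s)|+4\delta|\zeta(s)|$. Using (5.13) and $(H_\psi)$, we obtain $\|e\|\le C(\sqrt{\delta\lambda/k_x}+\delta\epsilon_x)$. Since $\sqrt{k_x}\,\delta\epsilon_x\le C\delta\lambda\le C\sqrt{\delta\lambda}$, (5.6) gives
$$\sqrt{k_x}\,|\widetilde R-\overline D-R^*|\le C\sqrt{\delta\lambda}\qquad\text{on }\Omega.$$
Inequality (5.9) remains valid, because $\omega_x\le2\delta$ and $\Delta_x\le\delta$. Applying Proposition 5.2 to $R-\overline D$ and to $R$ completes the proof. □

### 5.3. Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1:** The quantity $\log[\check Q(\beta_n|x)/Q(\beta_n|x)]$ lies between the infimum and the supremum over $s\in[\tau,1]$ of
$$\log\frac{\widehat Q(us|x)}{Q(us|x)}-\int_{1/(us)}^{1/\beta_n}\frac{\Delta(v|x)}v\,dv+(\widehat\gamma(x)-\gamma(x))\log\frac{us}{\beta_n}.$$
We have $\Delta_x\to0$. By (5.8) and Lemma A.1 with $g=1$, the first term is uniformly $O_{\mathbb P}(k_x^{-1/2}+\omega_x)$. The second is uniformly $O(|\Delta(1/u|x)|)$, by Karamata's theorem [1]. The third equals $(\widehat\gamma(x)-\gamma(x))(\log(u/\beta_n)+O(1))$. Slutsky's lemma concludes the proof. □

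**Proof of Proposition 3.2:** By Rényi's representation, the $T_A$ are independent copies of the mean $T$ of $k$ independent standard exponential variables. Write $\overline F$ for its survival function.

(i) Take $Q(\alpha|x)=u/\alpha$ on $\mathcal X$ and $Q(\alpha|x)=(u/\alpha)^{1+b}$ elsewhere. On $\mathcal X$ we then have $\Delta_x=0$, $\omega_x=b$ and $\widehat\gamma(x)=(1+b)T_{A_x}$.

Define $t$ by $\overline F(t)=1/(4N)$, and let $t_0=1-\sqrt{2/k}\ge1/2$. Chebyshev's inequality gives $\overline F(t_0)\ge1/2$. The bound $\overline F(1+\sqrt{2v/k}+v/k)\le e^{-v}$ then gives $0<t-t_0\le C\sqrt{\ell/k}$. The gamma density is log-concave, so $-\log\overline F$ is convex. Its slope beyond $t$ is therefore at least $\log(2N)/(t-t_0)\ge c\sqrt{k\ell}$.

Let $t'=(1+b)t$. The rectangle $\{f:f(x,0)\le1-1/t'\text{ for all }x\}$ yields
$$\mathcal K(R,R^*)\ge(1-\overline F(t'))^N-(1-\overline F(t))^N\ge\tfrac34N\big(\overline F(t)-\overline F(t')\big)\ge\tfrac3{16}\big(1-e^{-cb\sqrt{k\ell}}\big).$$

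(ii) At $v=a\sqrt k$ with $0\le a\le1$, the density of $Z=\sqrt k(1/T-1)$ is
$$\frac{k^{k-1/2}e^{-k}}{(k-1)!\,(1+a)}\exp\Big(-k\int_0^a\frac{w\,dw}{(1+w)^2}\Big)\ge c\exp\Big(-\frac{v^2}2+\frac{v^3}{4\sqrt k}\Big). \tag{5.14}$$
Here we used Stirling's formula and the inequality $(1+w)^{-2}\le1-3w/4$ on $[0,1]$. We have $z\sim\sqrt{2\ell}=o(\sqrt k)$, and $N\,\mathbb P(z<\mathcal N(0,1)\le z+1)$ has a positive limit. Integrating (5.14) over $[z,z+1]$ shows that $N\,\mathbb P(Z>z)\to\infty$, because $z^3/\sqrt k\to\infty$. The claim follows by independence.

(iii) For fixed $a\in(0,1/2)$, integrating (5.14) over $[a\sqrt k,a\sqrt k+1]$ gives $\mathbb P(1/T-1>a)\ge ce^{-ka^2}$. Choose $a$ with $a^2<\liminf\ell/k$. With probability tending to one, some $T_A$ is then smaller than $1/(1+a)$. □

### 5.4. Proofs of the corollaries

**Proof of Corollary 4.1:** The variable $\xi^*$ is finite on $\Omega_1$ and $\mathbb P(\Omega_1^c)<\theta$, so $c_\theta$ is finite. The coverage event is $\{R\in\mathcal B\}$, with $\mathcal B=\{f:|f(x,\beta)|\le c_\theta/\sqrt{k_x}\}$. Letting $\eta\downarrow0$ in (5.5) gives $\mathbb P(\xi^*=c_\theta)\le CNe^{-\lambda}$. Hence $\mathbb P(R^*\in\mathcal B)$ is within $CNe^{-\lambda}$ of $1-\theta$, which proves the coverage statement. The bound on $c_\theta$ follows from (5.1), Lemma A.1 with $t=\log(eN/\theta)\le\lambda$, and a union bound. □

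**Proof of Corollary 4.2:** Constants may now depend on $K$, $\kappa$ and $a$. Let $h=(2K/\log n)^{1/\kappa}$. For large $n$, every closed ball of radius $h$ centered in $\mathcal X$ has probability at least $n^{-1/2}$. A maximal subset of $\mathcal X$ with pairwise distances greater than $2h$ thus has at most $\sqrt n$ points.

Outside an event of probability at most $\sqrt n\,e^{-\sqrt n/8}$, each ball of radius $h$ around these points contains at least $\sqrt n/2\ge m$ covariates. Every $x\in\mathcal X$ then has $m$ covariates within distance $3h$. By the triangle inequality, $d(x,X_i)\le9h$ for all $i\in A_x$.

Take $\alpha_0=0$ and $\lambda=2\log n$. Since $k\sim(\log n)^a$ with $a>1$, condition (3.2) holds for large $n$, and $\epsilon_x^2=O(\lambda/k)$. The assumptions give $\omega_x+\Delta_x\le Ch\log\log n$ uniformly in $x$, and $L_0\sim\log n$. The right-hand side of (3.3) is therefore
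$$O\Big((\log n)^{(1+a)/2-1/\kappa}\log\log n+(\log n)^{(1-a)/2}+n^{-1}\Big)=o(1).$$
Corollary 4.1 finishes the proof. □

## APPENDIX

The first lemma controls the exponential order statistics. It combines Rényi's representation with a concentration bound, as Boucheron and Thomas [4] do for the Hill estimator.

**Lemma A.1.** *Let $g$ be as in $(H_\psi)$. If $k_A\ge1$ and $t\ge1$, then with probability at least $1-e^{-t}$,*
$$\|\zeta_A\|\le C\big(\sqrt{t/k_A}+t\,G(1/k_A)\big).$$

**Proof:** In this proof, write $k=k_A$, $m=|A|$ and $j=\lfloor ks\rfloor+1$. Rényi's representation gives
$$\zeta_A(s)=\sum_{r=j}^m\frac{Z_r}r-\log\frac m{ks},$$
where the $Z_r$ are independent standard exponential variables. Hence
$$|\mathbb E\zeta_A(s)|\le\max\Big\{\frac1j,\ \log\Big(1+\frac1{ks}\Big)\Big\}\le(ks)^{-1/2},\qquad\operatorname{Var}\zeta_A(s)\le\frac2{ks}.$$
Together with Doob's maximal inequality for the supremum over $[\tau,1]$, this shows that $\mathbb E\|\zeta_A\|\le C/\sqrt k$.

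As a function of $Z_r$, the quantity $\|\zeta_A\|$ is Lipschitz with constant
$$a_r=\frac{G(r/k)+\mathbb I\{r>\tau k\}}r\le C\,\frac{G(r/k)}r .$$
The function $G(s)/s$ is nonincreasing. It is square integrable on $(0,\infty)$, since $G$ is bounded and
$$\int_0^1G^2(s)s^{-2}ds\le C\int_0^1G(s)s^{-3/2}ds\le2C\int_0^1g(s)s^{-1/2}ds .$$
Thus $\max_ra_r\le CG(1/k)$ and $\sum_ra_r^2\le C/k$.

The $r$th increment of the Doob martingale of $\|\zeta_A\|$ is at most $a_r(Z_r+1)$ in absolute value. Its conditional moment generating function at $v$ is therefore at most $\exp(Cv^2a_r^2)$ when $|v|a_r\le1/2$. Chernoff's bound gives the result. □

The second lemma compares the order statistics of two coupled samples whose counting functions have the same mean.

**Lemma A.2.** *Let $A\in\mathcal A$ with $k_A\ge4$, and suppose that $\lambda\ge\log(ek_A)$ and $\delta\lambda\le1$. Let $\overline E_i$, $i\in A$, satisfy $\{\overline E_i>y\}=\{E_i>\sigma_i(y)\}$ for all $y\ge-1/2$, where the nonrandom functions $\sigma_i$ obey (5.11). Let $\overline E_{A,j}$ be the $j$th largest of these variables, and put $\delta_j=\delta(1+\log_+(k_A/j))$.*

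*There is a constant $C_2$, depending only on $C_0$, such that with probability at least $1-C_2e^{-\lambda}$, every integer $j\in[C_2\lambda,k_A+1]$ satisfies*
$$|E_{A,j}-\log(k_A/j)|\le\frac1{10},\qquad|\overline E_{A,j}-E_{A,j}|\le C_2\Big(\sqrt{\frac{\delta_j\lambda}j}+\frac\lambda j\Big).$$

**Proof:** Fix $j$, and put $z_0=\log(k_A/j)$ and $t=C_1(\sqrt{\delta_j\lambda/j}+\lambda/j)$. We choose $C_1$ large, and then $C_2\ge2C_1$ large. Since $\delta_j\le\delta\lambda\le1$, we can ensure that $t\le1/20$.

Consider the grid of points $z\in z_0+t\mathbb Z$ with $|z-z_0|\le1/4$. It has at most $j+1$ points. Each of them satisfies $z\ge-1/2$ and $j/2\le k_Ae^{-z}\le2j$.

Let $\overline M(z)=\sum_{i\in A}\mathbb I\{\overline E_i>z\}$. The difference $\overline M(z)-M_A(z)$ is a sum of independent variables bounded by $1$, and it has mean zero by (5.11). Its variance is at most
$$\sum_{i\in A}u\,|e^{-\sigma_i(z)}-e^{-z}|=2\sum_{i\in A}u\,(e^{-z}-e^{-\sigma_i(z)})_+\le2C_0\delta(1+z_+)\,k_Ae^{-z}\le5C_0\,\delta_j\,j .$$
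Also, $M_A(z)-M_A(z+t)$ is binomial with mean at least $jt/4$, and $M_A(z_0\pm1/10)$ is binomial with mean $je^{\mp1/10}$. By the Bernstein and Chernoff bounds, each of the inequalities
$$|\overline M(z)-M_A(z)|\le\frac{jt}8,\qquad M_A(z)-M_A(z+t)\ge\frac{jt}8,\qquad|E_{A,j}-z_0|\le\frac1{10}$$
fails with probability at most $2e^{-3\lambda}$. As $j$ and $z$ vary, there are at most $Ck_A^2\le Ce^{2\lambda}$ such inequalities. They therefore all hold with probability at least $1-C_2e^{-\lambda}$.

On this event, let $z$ be the grid point with $z<E_{A,j}\le z+t$. The points $z-t$ and $z+2t$ also belong to the grid, and
$$\overline M(z-t)\ge M_A(z-t)-\frac{jt}8\ge M_A(z)\ge j,$$
$$\overline M(z+2t)\le M_A(z+2t)+\frac{jt}8\le M_A(z+t)<j .$$
Hence $z-t<\overline E_{A,j}\le z+2t$, and so $|\overline E_{A,j}-E_{A,j}|\le2t$. □

## REFERENCES

[1] Bingham, N.H.; Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*, Cambridge University Press.

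[2] Bladt, M.; Glargaard, L. and Henningsen, T. (2025). Conditional extreme value estimation for dependent time series, arXiv:2503.22366.

[3] Boucheron, S.; Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press.

[4] Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity, *Electronic Journal of Statistics*, **9**, 2751–2792.

[5] Chatterjee, S. (2007). Stein's method for concentration inequalities, *Probability Theory and Related Fields*, **138**, 305–321.

[6] Chen, L. and Zhou, C. (2026). High-dimensional inference for extreme value indices, arXiv:2407.20491, version of February 2026.

[7] Chernozhukov, V.; Chetverikov, D.; Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions, arXiv:2611.21474.

[8] Daouia, A.; Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal quantile regression, *Bernoulli*, **19**, 2557–2589.

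[9] Daouia, A.; Stupfler, G. and Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data, *Annals of Statistics*, **51**, 2040–2066.

[10] Einmahl, J.H.J. and He, Y. (2023). Extreme value inference for heterogeneous power law data, *Annals of Statistics*, **51**, 1331–1356.

[11] Gardes, L. and Girard, S. (2012). Functional kernel estimators of large conditional quantiles, *Electronic Journal of Statistics*, **6**, 1715–1744.

[12] Gardes, L. and Stupfler, G. (2014). Estimation of the conditional tail index using a smoothed local Hill estimator, *Extremes*, **17**, 45–75.

[13] Gardes, L. and Stupfler, G. (2019). An integrated functional Weissman estimator for conditional extreme quantiles, *REVSTAT – Statistical Journal*, **17**, 109–144.

[14] Goegebeur, Y.; Guillou, A. and Stupfler, G. (2015). Uniform asymptotic properties of a nonparametric regression estimator of conditional tails, *Annales de l'Institut Henri Poincaré (B)*, **51**, 1190–1213.

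[15] de Haan, L. and Zhou, C. (2021). Trends in extreme value indices, *Journal of the American Statistical Association*, **116**, 1265–1279.

[16] Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution, *Annals of Statistics*, **3**, 1163–1174.

[17] Kane, D.M. (2014). The average sensitivity of an intersection of half spaces, *Proceedings of the 46th ACM Symposium on Theory of Computing*, 437–440.

[18] Khoshnevisan, D. and Shi, Z. (1998). Chung's law for integrated Brownian motion, *Transactions of the American Mathematical Society*, **350**, 4253–4264.

[19] Li, S. and Peng, L. (2026). Time-varying tails: estimation, inference, and risk measurement, arXiv:2611.06005.

[20] Li, W.V. and Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications, *Handbook of Statistics*, **19**, 533–597.

[21] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability*, **18**, 1269–1283.

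[22] Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **1807**, 169–187.

[23] O'Donnell, R.; Servedio, R.A. and Tan, L.-Y. (2018). Fooling polytopes, arXiv:1808.04035.

[24] Sasaki, Y. and Wang, Y. (2022). Fixed-$k$ inference for conditional extremal quantiles, *Journal of Business & Economic Statistics*, **40**, 829–837.

[25] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations, *Journal of the American Statistical Association*, **73**, 812–815.

[26] Yoshida, T. (2020). Simultaneous confidence bands for extremal quantile regression with splines, *Extremes*, **23**, 117–149.

[27] *The optimal rate in the high-dimensional central limit theorem for rectangles* (2026). Preprint, arXiv:2612.19649.
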